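# Long steps in systems of generalized equilibria: the threshold of solvability and of efficient approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Ceng–Yao system of generalized equilibrium problems in a Hilbert space involves two inverse-strongly monotone mappings, with constants $\alpha,\beta$, and two steps $\mu_1,\mu_2$. It is customarily studied when $a=\mu_1/\alpha$ and $b=\mu_2/\beta$ are below $2$. We treat all $a,b>0$ and find an explicit number $\Lambda(a,b)\ge1$ that governs the worst case. On a feasible set of diameter $D$, the fixed-point residual $(1-1/\Lambda+\varepsilon)D$ can be reached with a dimension-free number of operator and resolvent evaluations, polynomial in $1/\varepsilon$. If $\Lambda>1$, a residual of $c(1-1/\Lambda)D$, with $c$ an absolute constant, need not exist in infinite dimension, and in finite dimension it can cost a deterministic algorithm exponentially many evaluations. We have $\Lambda=1$ exactly when $a+b\le4$. There the solution set is convex, and it is nonempty if the feasible set is bounded. Beyond this line every Lipschitz self-mapping of a ball embeds in the system. Finally, under their usual remaining hypotheses and with suitably small implicit weights, the implicit extragradient rules of Ceng, Zhu and Yin converge strongly on the whole triangle $a+b\le4$.

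**Keywords:** system of generalized equilibrium problems; minimal displacement; implicit iteration; query complexity; strong convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25, 68Q17

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. Every bifunction $\Theta:C\times C\to\mathbf R$ is assumed to satisfy, for $x,y,z\in C$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}\Theta((1-t)x+tz,y)\le\Theta(x,y)$;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** ([2, 3]). *For $r>0$ and $x\in H$ there is exactly one point $w=T_r^\Theta x\in C$ such that $\Theta(w,y)+\frac1r\langle y-w,w-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^\Theta$ is firmly nonexpansive.*

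A mapping $B$ is $\alpha$-inverse-strongly monotone ($\alpha$-ism) if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$. Let $B_1,B_2:C\to H$ be $\alpha$-ism and $\beta$-ism, and let $\mu_1,\mu_2>0$. The system of generalized equilibrium problems of Ceng and Yao [4] asks for $(u,v)\in C\times C$ with

$$
\begin{cases}
\Theta_1(u,y)+\langle B_1v,y-u\rangle+\frac1{\mu_1}\langle u-v,y-u\rangle\ge0,&\forall y\in C,\\
\Theta_2(v,y)+\langle B_2u,y-v\rangle+\frac1{\mu_2}\langle v-u,y-v\rangle\ge0,&\forall y\in C.
\end{cases}\tag{1.1}
$$

The case $\Theta_1=\Theta_2=0$ is the general system of variational inequalities of [5]. Put

$$R_i=I-\mu_iB_i,\qquad G_i=T^{\Theta_i}_{\mu_i}R_i,\qquad \mathcal G=G_1G_2 .$$

By Lemma 1.1, $(u,v)$ solves (1.1) if and only if $u\in\operatorname{Fix}(\mathcal G)$ and $v=G_2u$. We say that the system is *of type* $(a,b)$ if $\mu_1B_1$ is $\frac1a$-ism and $\mu_2B_2$ is $\frac1b$-ism. Thus one may take $a=\mu_1/\alpha$ and $b=\mu_2/\beta$, or any larger numbers.

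For $a,b<2$ the mapping $\mathcal G$ is nonexpansive, and this is the setting of [4, 5]. In the same range, Cai, Shehu and Iyiola [6] used an implicit step, which for (1.1) reads

$$w=\sigma x+(1-\sigma)\mathcal Gw .\tag{1.2}$$

Ceng, Zhu and Yin [1] combined (1.2) with the line search of Reich et al. [7]. They obtained strong convergence to a point that also solves a pseudomonotone variational inequality and is fixed by an asymptotically nonexpansive mapping.

The steps $\mu_i$ are part of the problem, since the solutions of (1.1) depend on them. One therefore cannot simply shorten them. Moreover, [1] places no lower bound on $\sigma$, and a point satisfying (1.2) has residual $\|w-\mathcal Gw\|=\sigma\|x-\mathcal Gw\|$. This suggests the following question.

*For arbitrary steps, how small can $\sigma$ be taken in (1.2), and can any other method reach a substantially smaller residual?*

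To answer it, put $m_a(s)=1+(\frac a2-1)s$ and $\Lambda=\Lambda(a,b)=\max_{0\le s\le2}m_a(s)m_b(s)$. Explicitly,

$$
\Lambda=\begin{cases}
1,& a+b\le4,\\[2pt]
1+\dfrac{(a+b-4)^2}{4(a-2)(2-b)},& a+b>4,\ \ 2ab+4<3(a+b),\\[8pt]
(a-1)(b-1),& a+b>4,\ \ 2ab+4\ge3(a+b).
\end{cases}\tag{1.3}
$$

We prove that (1.2), with $0<\sigma<1$, is solvable for all systems of type $(a,b)$ exactly when $\sigma>1-1/\Lambda$. On bounded sets, $1-1/\Lambda$ is, up to an absolute factor, both the worst-case relative minimal displacement of $\mathcal G$ and the best relative residual that a deterministic algorithm can guarantee with polynomially many evaluations (Theorem 3.6). The lower bounds come from an embedding of arbitrary Lipschitz fixed-point problems in (1.1), available as soon as $a+b>4$ (Theorem 3.5). For $a+b\le4$ we extend the convergence theorems of [1], under a smallness condition on the weights $\sigma$ (Theorem 3.11).

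Two lines of earlier work reach beyond $a,b<2$. First, the composition rules of Bartz, Dao and Phan [8] and of Giselsson and Moursi [9] show that $\mathcal G$ is conically averaged when $a,b<4$ and $(4-a)(4-b)>4$. This region is a proper part of the triangle $a+b\le4$.

Second, Goebel [10] bounded the minimal displacement of an $L$-Lipschitz self-mapping of a convex set of diameter $D$ by $(1-1/L)D$. Diakonikolas [11] and Bravo, Cominetti and Lee [12] gave algorithmic versions of such bounds. Exponential query lower bounds for Lipschitz mappings go back to [13], with Euclidean versions in [14, 15]. Our upper bound replaces the Lipschitz constant of $\mathcal G$ by $\Lambda$, which may be much smaller.

We borrow several ideas. Tracking lengths and angles of increments, and testing on complex multipliers, is the method of scaled relative graphs [16]. Product-space formulations of two-resolvent cycles appear in [17]. That large proximal steps compensate for cohypomonotonicity is known from [18].

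Section 2 collects the tools. Section 3 contains the main theorems, Section 4 gives sharpness examples, and Section 5 concludes.

## 2. Preliminaries

Standard facts on monotone operators can be found in [19]. For a bifunction $\Theta$, write $z\in M_\Theta x$ if $x\in C$ and $\Theta(x,y)\ge\langle z,y-x\rangle$ for all $y\in C$. This operator is monotone by (H2). Lemma 1.1 says that $T^\Theta_r=(I+rM_\Theta)^{-1}$ is defined on all of $H$, so $M_\Theta$ is maximal monotone. We write $M_i=M_{\Theta_i}$.

Expanding a square shows that $I-R$ is $\frac1a$-ism if and only if

$$R=(1-\tfrac a2)I+\tfrac a2N\quad\text{with $N$ nonexpansive.}\tag{2.1}$$

In that case $R$ is $\max\{1,a-1\}$-Lipschitz. By Kirszbraun's theorem we may extend $R_1,R_2$ to $H$ without changing the type.

**Lemma 2.1.** *There are absolute constants $L_0\ge1$ and $\varepsilon_0,c_0>0$ with the following properties.*

*(i) ([20]) Some $L_0$-Lipschitz self-mapping $\Phi$ of the closed unit ball of $\ell^2$ satisfies $\|x-\Phi x\|\ge\varepsilon_0$ for all $x$.*

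*(ii) ([14]; [15, Theorems 1.17 and 5.1]) Let $d$ be large. A deterministic algorithm that finds $x$ with $\|x-\Phi x\|\le\varepsilon_0$ for every $L_0$-Lipschitz self-mapping $\Phi$ of the Euclidean unit ball of $\mathbf R^d$ needs at least $2^{c_0d}$ evaluations of $\Phi$ in the worst case.*

**Lemma 2.2** ([21, 22]). *Let $Y$ be a subset of a Hilbert space $X$, and let $h:Y\to\mathbf R$ and $J:Y\to X$ satisfy*

$$h(y')-h(y)-\tfrac12\langle Jy+Jy',y'-y\rangle\le\tfrac14\big(\|y-y'\|^2-\|Jy-Jy'\|^2\big),\quad\forall y,y'\in Y.$$

*Then $h$ extends to a differentiable function on $X$ whose gradient is nonexpansive and agrees with $J$ on $Y$.*

**Lemma 2.3** ([23]). *Let $s_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\Delta_n$. Suppose that $\limsup\Delta_n\le0$ along every subsequence on which $\liminf(s_{n+1}-s_n)\ge0$. Then $s_n\to0$.*

A mapping $S:C\to C$ is asymptotically nonexpansive with sequence $0\le\theta_n\to0$ if each $S^n$ is $(1+\theta_n)$-Lipschitz.

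**Lemma 2.4** ([24]; [1, Lemmas 2.8 and 2.10]). *(i) If $S$ is asymptotically nonexpansive and has a fixed point, then $\operatorname{Fix}(S)$ is closed and convex. Moreover $I-S$ is demiclosed at zero, that is, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x=Sx$.*

*(ii) Let $F:C\to H$ be $\eta_F$-strongly monotone and $\kappa_F$-Lipschitz, let $0<\mu<2\eta_F/\kappa_F^2$, and put $\tau=1-\sqrt{1-\mu(2\eta_F-\mu\kappa_F^2)}$. Then $I-t\mu F$ is $(1-t\tau)$-Lipschitz for $0<t\le1$.*

Finally we recall the cutting step of [1, 7]. We assume:

(A) $A:H\to H$ is continuous and pseudomonotone on $H$, and uniformly continuous on $C$. Also, $\|Az\|\le\liminf\|Aw_n\|$ whenever $C\ni w_n\rightharpoonup z$.

Here pseudomonotone means that $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. By Minty's lemma, the solution set $\operatorname{VI}(C,A)$ of the variational inequality consists of the $z\in C$ with $\langle Ax,x-z\rangle\ge0$ for all $x\in C$. In particular it is closed and convex.

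Fix $\nu>0$, $\ell\in(0,1)$ and $\lambda\in(0,1/\nu)$. For $w\in C$ put $r=w-P_C(w-\lambda Aw)$. Let $j\ge0$ be the least integer with $\langle Aw-A(w-\ell^jr),r\rangle\le\frac\nu2\|r\|^2$, and put $\bar w=w-\ell^jr$. Define $Zw$ as the projection of $w$ onto

$$\Big\{y\in C:\ \langle A\bar w,y-w\rangle+\tfrac{\ell^j}{2\lambda}\|r\|^2\le0\Big\}.\tag{2.2}$$

The next lemma is contained in the proofs of [1]. We repeat the argument to show that it does not involve $\mathcal G$.

**Lemma 2.5.** *Assume (A), and let $x^*\in\operatorname{VI}(C,A)$. Then $\|Zw-x^*\|^2\le\|w-x^*\|^2-\|w-Zw\|^2$. If $C\ni w_n\rightharpoonup z$ and $w_n-Zw_n\to0$, then $z\in\operatorname{VI}(C,A)$.*

*Proof.* We have $\langle Aw,r\rangle\ge\|r\|^2/\lambda$, so the line search gives $\langle A\bar w,r\rangle\ge\|r\|^2/(2\lambda)$. Since $\langle A\bar w,x^*-\bar w\rangle\le0$, the point $x^*$ lies in (2.2). This proves the inequality.

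The mapping $A$ is bounded on bounded subsets of $C$, so $w_n-Zw_n\to0$ forces $\ell^{j_n}\|r_n\|^2\to0$. If $\|r_n\|$ stayed away from zero on a subsequence, then $\ell^{j_n}\to0$ there, and failure of the test at $j_n-1$ would contradict uniform continuity. Hence $r_n\to0$, and $\liminf\langle Aw_n,x-w_n\rangle\ge0$ for each $x\in C$.

If $Az=0$ we are done. Otherwise $\liminf\|Aw_n\|>0$, so there are points $x_n\to x$ in $H$ with $\langle Aw_n,x_n-w_n\rangle\ge0$. Pseudomonotonicity and continuity give $\langle Ax,x-z\rangle\ge0$. □

## 3. Main results

In this section the system is of type $(a,b)$, and $p=\frac a2-1$, $q=\frac b2-1$. For nonzero $\xi,\zeta\in H$ let $s(\xi,\zeta)\in[0,2]$ be one minus the cosine of their angle. Put $s(\xi,\zeta)=0$ if either vector vanishes.

**Lemma 3.1.** *Let $\xi=x-x'$ and $\zeta=G_1x-G_1x'$. For every $h\in H$,*

$$\langle R_1x-R_1x',h\rangle\le m_a\big(s(\xi,h)\big)\|\xi\|\|h\|,\tag{3.1}$$

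$$\|\zeta\|^2\le\|\xi\|^2+p\|\zeta-\xi\|^2-\tfrac a2(\|\zeta\|-\|\xi\|)^2.\tag{3.2}$$

*The same holds for $R_2,G_2$, with $b,q$ in place of $a,p$.*

*Proof.* By (2.1), the left side of (3.1) is at most $\langle\xi,h\rangle+\frac a2(\|\xi\|\|h\|-\langle\xi,h\rangle)$, which equals the right side. Firm nonexpansivity gives $\|\zeta\|^2\le\langle R_1x-R_1x',\zeta\rangle$. Apply the preceding bound with $h=\zeta$, and use

$$2\langle\xi,\zeta\rangle=\|\xi\|^2+\|\zeta\|^2-\|\zeta-\xi\|^2,\qquad 2(\|\xi\|\|\zeta\|-\langle\xi,\zeta\rangle)=\|\zeta-\xi\|^2-(\|\zeta\|-\|\xi\|)^2 .$$

This gives (3.2). □

**Lemma 3.2.** *Formula (1.3) holds. The product $m_am_b$ has a maximizer $s_*\in[0,2]$ such that both factors are positive on $[0,s_*]$. With $\lambda_1=m_a(s_*)$ and $\lambda_2=m_b(s_*)$,*

$$\lambda_1\lambda_2=\Lambda,\qquad\lambda_2m_a(s)+\lambda_1m_b(s)\le2\Lambda\quad\forall s\in[0,2].\tag{3.3}$$

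*If $a+b\le4$, one may take $s_*=0$.*

*Proof.* If $a+b\le4$, then $m_a+m_b\le2$ and $m_a,m_b>-1$ on $[0,2]$. Hence $m_am_b\le1$, with equality at $0$.

Let $a+b>4$. The polynomial $m_am_b=1+(p+q)s+pqs^2$ has positive derivative at $0$, and its derivative at $2$ is $\frac12(2ab+4-3a-3b)$. If the latter is nonnegative, then $s_*=2$. Otherwise $s_*=-(p+q)/(2pq)$. These values give (1.3). The product increases from $1$ on $[0,s_*]$, so neither factor vanishes there.

The function in (3.3) is affine, equals $2\Lambda$ at $s_*$, and has slope $(m_am_b)'(s_*)$. The inequality is therefore the first-order condition for a maximum at $s_*$. □

**Theorem 3.3.** *Let $1-1/\Lambda<\sigma<1$ and $t=1-\sigma$. For every $x\in C$, equation (1.2) has a unique solution $w=W_\sigma x\in C$.*

*More precisely, put $\chi=1-\sqrt{t\Lambda}$. There is a constant $L_*\ge1$, depending only on $a,b$, such that for $\gamma=\chi/L_*^2$ the iteration*

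$$
\begin{cases}
u_{j+1}=T^{\Theta_1}_{\gamma\mu_1}\big((1-\gamma)u_j+\gamma R_1v_j\big),\\
v_{j+1}=T^{\Theta_2}_{\gamma\mu_2}\big((1-\gamma)v_j+\gamma R_2(\sigma x+tu_j)\big)
\end{cases}\tag{3.4}
$$

*is a contraction of $C\times C$ with constant $\sqrt{1-\chi^2/L_*^2}$ in the norm*

$$\|(h_1,h_2)\|_*^2=t\lambda_2\|h_1\|^2+\lambda_1\|h_2\|^2,$$

*and $\sigma x+tu_j\to w$.*

*Proof.* Put $\mathbf R(u,v)=(R_1v,R_2(\sigma x+tu))$. Take two points of $H\times H$ with difference $\mathbf h=(h_1,h_2)$, and let $\Delta\mathbf R$ be the difference of their images. The same number $s=s(h_1,h_2)$ occurs when (3.1) is applied to either component. Hence (3.3) gives

$$
\langle\Delta\mathbf R,\mathbf h\rangle_*\le t\big(\lambda_2m_a(s)+\lambda_1m_b(s)\big)\|h_1\|\|h_2\|\le2t\Lambda\|h_1\|\|h_2\|\le\sqrt{t\Lambda}\,\|\mathbf h\|_*^2.\tag{3.5}
$$

Thus $I-\mathbf R$ is $\chi$-strongly monotone for $\langle\cdot,\cdot\rangle_*$. Since $t\le1$, it is Lipschitz in this norm with constant

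$$L_*=1+\max\{1,a-1,b-1\}\max\{\sqrt{\lambda_1/\lambda_2},\sqrt{\lambda_2/\lambda_1}\}.$$

Consequently $I-\gamma(I-\mathbf R)$ has Lipschitz constant $\sqrt{1-\chi^2/L_*^2}$. The resolvents act componentwise and are nonexpansive, so (3.4) is a contraction with this constant.

Its fixed-point equations are $R_1v-u\in\mu_1M_1u$ and $R_2(\sigma x+tu)-v\in\mu_2M_2v$. Equivalently, $u=G_1v$ and $v=G_2(\sigma x+tu)$. Solutions of these equations correspond bijectively to solutions of (1.2) through $w=\sigma x+tu$. □

**Proposition 3.4.** *If $a+b\le4$, then $\operatorname{Fix}(\mathcal G)$ is closed and convex, and $I-\mathcal G$ is demiclosed at zero. If $C$ is also bounded, then $\operatorname{Fix}(\mathcal G)\ne\emptyset$.*

*Proof.* Inequality (3.5) also holds for $\sigma=0$, and now $\lambda_1=\lambda_2=\Lambda=1$. So $(u,v)\mapsto(u-R_1v,v-R_2u)$ is monotone and Lipschitz on $H\times H$. It follows that

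$$\mathbf A(u,v)=(\mu_1M_1u+u-R_1v)\times(\mu_2M_2v+v-R_2u)$$

is maximal monotone. Its zeros are the solutions of (1.1), so $\operatorname{Fix}(\mathcal G)$ is convex. It is closed by continuity.

Let $w_n\rightharpoonup w$ and $w_n-\mathcal Gw_n\to0$. Put $v_n=G_2w_n$ and $u_n=\mathcal Gw_n$. Then $(0,R_2w_n-R_2u_n)\in\mathbf A(u_n,v_n)$, and this vector tends to zero in norm. Along a subsequence $(u_n,v_n)\rightharpoonup(w,v)$ for some $v$. Hence $0\in\mathbf A(w,v)$, and $w=\mathcal Gw$.

If $C$ is bounded, the points $W_\sigma x$ have residual at most $\sigma\operatorname{diam}C$. Any weak cluster point as $\sigma\to0$ is therefore fixed. □

We now show that past the line $a+b=4$ the system can encode any Lipschitz fixed-point problem on a ball, with a loss of accuracy of order $1-1/\Lambda$.

**Theorem 3.5.** *Let $a+b>4$ and $\eta=(1-1/\Lambda)/16$. Let $K$ be the closed unit ball of a Hilbert space $E$, and let $\Phi:K\to K$ be $L$-Lipschitz with $L\ge1$. There are a system of type $(a,b)$ with $\Theta_1=\Theta_2=0$, on a set $C\subset E\times E\times\mathbf R$ of diameter at most $\sqrt5$, and a mapping $\pi:C\to K$, such that:*

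*(i) $\operatorname{Fix}(\mathcal G)$ is the image of $\operatorname{Fix}(\Phi)$ under an affine embedding that multiplies distances by a constant;*

*(ii) $\|\pi u-\Phi\pi u\|\le10L\eta^{-1}\|u-\mathcal Gu\|$ for every $u\in C$;*

*(iii) $C$ does not depend on $\Phi$, and each evaluation of $B_1$, $B_2$ or $\pi$ uses at most one evaluation of $\Phi$.*

*Proof.* **Aspect 1: parameters.** Put $a'=\min\{\max\{a,b\},6\}$ and $b'=\min\{a,b,2\}$, so that $0<b'\le2<a'\le6$. We claim that $\Lambda'=\Lambda(a',b')\ge1+2\eta$.

- If $\max\{a,b\}>6$, then $\Lambda'\ge m_6(\frac14)m_{b'}(\frac14)\ge\frac98$.
- If $\max\{a,b\}\le6$ and $\min\{a,b\}\le2$, then $\Lambda'=\Lambda$.
- Otherwise $\Lambda'=a'-1$ and $\Lambda\le\Lambda'^2$, so $1-1/\Lambda\le2(\Lambda'-1)$.

The claim follows in each case. The product $m_{a'}m_{b'}$ is concave and equals $1$ at $0$, so it is at least $1+\eta$ at half of its maximizer. Hence there is $s\in(0,1]$ with

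$$\rho_1\rho_2=1+\eta,\qquad\text{where }\rho_1=m_{a'}(s),\quad\rho_2=m_{b'}(s)\in(0,1].$$

Since $\eta\le(\rho_1-1)\rho_2\le\frac{a'}2s\rho_2$, the number $\vartheta=2\eta/(a'\rho_2)$ lies in $(0,s]$.

**Aspect 2: the system.** Choose $\phi\in(0,\pi/2]$ with $\cos\phi=1-s$. Define linear isometries $U,V:E\to E\times E$ by $Ux=(x,0)$ and $Vx=(x\cos\phi,x\sin\phi)$. Then $U^*V=V^*U=(\cos\phi)I$. Put

$$C_+=UK\times\{1\},\qquad C_-=VK\times\{0\},\qquad C=\operatorname{conv}(C_+\cup C_-).$$

The set $C$ is weakly compact, hence closed, and its diameter is at most $\sqrt5$.

The mapping $g=(\Phi-I)P_K/(2L)$ is nonexpansive and bounded by $1$. Therefore

$$N\xi=(1-\vartheta)\xi+\vartheta\rho_2\,g(\xi/\rho_2)$$

is nonexpansive, and $\|N0\|\le1$. For $y\in E\times E$ and $r\in\mathbf R$ define

$$
\begin{aligned}
R_+(y,r)&=\big((1-\tfrac{a'}2)y+\tfrac{a'}2UNV^*y,\ r+17\big),\\
R_-(y,r)&=\big((1-\tfrac{b'}2)y+\tfrac{b'}2VU^*y,\ r-17\big).
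\end{aligned}
$$

By (2.1), $I-R_+$ is $\frac1{a'}$-ism and $I-R_-$ is $\frac1{b'}$-ism. Take $(R_1,R_2)=(R_+,R_-)$ if $a\ge b$, and $(R_1,R_2)=(R_-,R_+)$ otherwise. This defines a system of type $(a,b)$. The mappings $G_+=P_CR_+$ and $G_-=P_CR_-$ have Lipschitz constants $5$ and $1$.

**Aspect 3: the two projections.** Let $(y,r)\in C$, so that $\|y\|\le1$ and $0\le r\le1$. The first component $y'$ of $R_+(y,r)$ has norm at most $2+3\cdot2=8$. Its nearest point in $UK$ is $\bar y=UP_KU^*y'$, and $\|y'-\bar y\|\le8$. Consider

$$\big\langle R_+(y,r)-(\bar y,1),\ z-(\bar y,1)\big\rangle .$$

This is nonpositive for $z\in C_+$. For $z\in C_-$ it is at most $8\cdot2-(r+16)\le0$. Hence $G_+(y,r)=(\bar y,1)$. The same argument shows that $G_-(y,r)$ is the projection of $R_-(y,r)$ onto $C_-$.

Write $\iota x=(Ux,1)$ for $x\in K$. Since $(1-\frac{b'}2)\cos\phi+\frac{b'}2=\rho_2$, we get $G_-\iota x=(\rho_2Vx,0)$. Next,

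$$(1-\tfrac{a'}2)\rho_2x\cos\phi+\tfrac{a'}2N(\rho_2x)=\rho_1\rho_2x-\eta x+\eta g(x)=x+\eta g(x).$$

The last point is a convex combination of $x$ and $\Phi x$, so it lies in $K$. Thus

$$G_+G_-\iota x=\iota\Big(x+\frac\eta{2L}(\Phi x-x)\Big).\tag{3.6}$$

**Aspect 4: conclusion.** Since $G_+(C)\subset C_+$, (3.6) gives $\operatorname{Fix}(G_+G_-)=\iota(\operatorname{Fix}\Phi)$. Applying $G_-$ gives $\operatorname{Fix}(G_-G_+)=\{(\rho_2Vx,0):x\in\operatorname{Fix}\Phi\}$. This proves (i).

Define $\pi$ by $\iota\pi u=G_+G_-u$ if $\mathcal G=G_+G_-$, and by $\iota\pi u=G_+u$ if $\mathcal G=G_-G_+$. In both cases $\iota\pi$ is $5$-Lipschitz and $G_+G_-\iota\pi u=\iota\pi\mathcal Gu$. By (3.6),

$$\frac\eta{2L}\|\pi u-\Phi\pi u\|=\|\iota\pi u-\iota\pi\mathcal Gu\|\le5\|u-\mathcal Gu\|,$$

which is (ii). Assertion (iii) is clear from the formulas. □

Let $\psi(a,b)$ be the supremum of $\inf_{u\in C}\|u-\mathcal Gu\|/\operatorname{diam}C$ over all systems of type $(a,b)$ with $0<\operatorname{diam}C<\infty$.

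**Theorem 3.6.** *There is an absolute constant $c>0$ such that the following hold for all $a,b>0$.*

*(i) $c\,(1-1/\Lambda)\le\psi(a,b)\le1-1/\Lambda$.*

*(ii) Consider a system of type $(a,b)$ with $C$ bounded, and let $0<\varepsilon<1$. Starting from any points of $C$, (3.4) produces $u\in C$ with*

$$\|u-\mathcal Gu\|\le(1-1/\Lambda+\varepsilon)\operatorname{diam}C$$

*in $O(\varepsilon^{-2}\log(2/\varepsilon))$ iterations. The implied constant depends only on $a,b$.*

*(iii) Let $a+b>4$ and let $d$ be large. There is a compact convex set $C\subset\mathbf R^{2d+1}$ with the following property. Suppose a deterministic algorithm finds $u\in C$ with*

$$\|u-\mathcal Gu\|\le c\,(1-1/\Lambda)\operatorname{diam}C$$

*for every system of type $(a,b)$ on $C$ with $\Theta_1=\Theta_2=0$. Then it needs at least $2^{c_0d}-1$ evaluations of $B_1,B_2$ in the worst case, even with complete knowledge of $C$.*

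*Proof.* Put $D=\operatorname{diam}C$. For (ii), take $t=(1-\varepsilon/2)/\Lambda$ in Theorem 3.3. Then $\chi\ge\varepsilon/4$ and $t\ge1/(2\Lambda)$. The point $w=W_\sigma x$ satisfies

$$\|w-\mathcal Gw\|\le\sigma D\le(1-1/\Lambda+\varepsilon/2)D.$$

The norm $\|\cdot\|_*$ is equivalent to the product norm, and $I-\mathcal G$ is Lipschitz, with constants depending only on $a,b$. Hence the residuals of $\sigma x+tu_j$ and $w$ differ by at most $\varepsilon D/2$ after the stated number of iterations. This proves (ii) and the upper bound in (i).

The lower bound in (i) is trivial for $a+b\le4$. For $a+b>4$, put $c=\varepsilon_0/(400L_0)$ and apply Theorem 3.5 with $L=L_0$. If $\|u-\mathcal Gu\|\le c(1-1/\Lambda)D$, then

$$\|\pi u-\Phi\pi u\|\le160\sqrt5\,L_0c<\varepsilon_0 .$$

For the mapping of Lemma 2.1(i) no such $u$ exists, which completes (i). For $E=\mathbf R^d$, an algorithm as in (iii) that uses $n$ evaluations solves the problem of Lemma 2.1(ii) with $n+1$ evaluations. □

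**Corollary 3.7.** *Each of the following holds for all systems of type $(a,b)$ if and only if $a+b\le4$:*

*(i) $\operatorname{Fix}(\mathcal G)$ is convex;*

*(ii) $I-\mathcal G$ is demiclosed at zero;*

*(iii) the system has a solution whenever $C$ is bounded.*

*If $a+b>4$, every nonempty closed bounded subset of a Hilbert space is similar to $\operatorname{Fix}(\mathcal G)$ for some system of type $(a,b)$. All counterexamples, and the lower bound in Theorem 3.6(i), can be realized with $\Theta_1=\Theta_2=0$ and with $B_1,B_2$ gradients of convex functions.*

*Proof.* Sufficiency is Proposition 3.4. Let $a+b>4$. For a closed set $Y\subset K$ and $y_0\in Y$, the Lipschitz mapping

$$\Phi x=x+\tfrac12\operatorname{dist}(x,Y)(y_0-x)$$

sends $K$ into $K$ and has fixed-point set $Y$. Apply Theorem 3.5(i). Taking for $Y$ the unit sphere of $\ell^2$ refutes (i) and (ii). Theorem 3.6(i) refutes (iii).

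To obtain gradients, we modify Aspect 2. Put $V'x=(x\sin\phi,-x\cos\phi)$, so that $V'E\perp VE$. In $R_-$, replace $VU^*$ by the self-adjoint isometry $Q(x_1,x_2)=Vx_1+V'x_2$. It still satisfies $QU=V$.

Since $\vartheta\le s\le\sin^2\phi$, we may define a nonexpansive mapping $\tilde N$ by the formula for $N$, with $\vartheta/\sin^2\phi$ in place of $\vartheta$. On $VE$ prescribe

$$h(V\xi)=\tfrac12\|\xi\|^2\cos\phi,\qquad J(V\xi)=(\cos\phi)V\xi+(\sin\phi)V'\tilde N\xi .$$

The left side of the inequality in Lemma 2.2 vanishes, and $J$ is nonexpansive. So $h$ extends to $E\times E$ with nonexpansive gradient. In $R_+$, replace $UNV^*$ by $\nabla h$. We have $\|\nabla h(0)\|\le1$ and

$$U^*\nabla h(V\xi)=\xi\cos^2\phi+\tilde N\xi\,\sin^2\phi=N\xi .$$

Hence Aspects 3 and 4 still prove parts (i) and (ii) of Theorem 3.5. The mappings $I-R_\pm$ are now monotone gradients, and therefore gradients of convex functions. □

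We turn to the algorithms of [1]. For $a+b<4$ put

$$k=\frac{pq}{p+q}=\frac{(a-2)(2-b)}{2(4-a-b)} .$$

From now on assume the following conditions.

(1) $S:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, and $A$ satisfies (A).

(2) $\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(\mathcal G)\cap\operatorname{VI}(C,A)\ne\emptyset$.

(3) $F,\mu,\tau$ are as in Lemma 2.4(ii), and $f:C\to H$ is $\delta$-Lipschitz with $\delta<\tau$.

(4) $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n=o(\alpha_n)$. Also $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.

(5) $\sigma_n\in(0,1)$, $\bar\sigma=\limsup\sigma_n<1$, and one of the following holds:

$$\text{(S1)}\quad a+b<4\ \text{ and }\ k\bar\sigma<1;\qquad\qquad\text{(S2)}\quad a+b\le4\ \text{ and }\ \sigma_n=o(\alpha_n).$$

For $a,b<2$ we have $k<0$, so (S1) is automatic.

**Algorithm 3.8.** Choose $x_1\in C$ and one of the variants below. Given $x_n$:

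*Step 1.* Compute $w_n=W_{\sigma_n}x_n$ and $z_n=Zw_n$.

*Step 2.* Put $(\xi_n,\zeta_n)=(x_n,x_n)$ in variant I, and $(\xi_n,\zeta_n)=(w_n,z_n)$ in variant II.

*Step 3.* Put $g_n=\alpha_nf(\zeta_n)+(I-\alpha_n\mu F)S^nz_n$ and $x_{n+1}=\beta_n\xi_n+(1-\beta_n)P_Cg_n$.

Variants I and II are Algorithms 3.1 and 3.8 of [1]. Step 1 is well defined by Theorem 3.3, because $\Lambda=1$.

**Lemma 3.9.** *Let $a+b\le4$, $x^*\in\operatorname{Fix}(\mathcal G)$, $0<\sigma<1$, $w=W_\sigma x$ and $u=\mathcal Gw$. There is a constant $c_1$, depending only on $a,b$, such that*

$$(1-c_1\sigma)\|w-x^*\|^2\le\|x-x^*\|^2-(1-\sigma)(\tfrac12-\sigma)\|x-u\|^2.\tag{3.7}$$

*If $a+b<4$, then also*

$$\|w-x^*\|^2\le\|x-x^*\|^2-(1-\sigma)(1-k\sigma)\|x-u\|^2.\tag{3.8}$$

*Proof.* Write $\hat w=w-x^*$, $\hat v=G_2w-G_2x^*$ and $\hat u=u-x^*$. From (1.2), $\hat u-\hat w=\sigma(u-x)$ and

$$\|\hat w\|^2=\sigma\|x-x^*\|^2+(1-\sigma)\|\hat u\|^2-\sigma(1-\sigma)\|x-u\|^2 .$$

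Hence any estimate of the form

$$\|\hat u\|^2\le(1+\epsilon)\|\hat w\|^2+k'\|\hat u-\hat w\|^2,\qquad\epsilon\ge0,\tag{3.9}$$

implies

$$(1-\epsilon/\sigma)\|\hat w\|^2\le\|x-x^*\|^2-(1-\sigma)(1-k'\sigma)\|x-u\|^2.$$

Let $p+q<0$. Adding (3.2) for $G_1$ and $G_2$ gives

$$
\begin{aligned}
\|\hat u\|^2-\|\hat w\|^2&\le p\|\hat u-\hat v\|^2+q\|\hat v-\hat w\|^2\\
&=k\|\hat u-\hat w\|^2+\frac{\|p(\hat u-\hat v)-q(\hat v-\hat w)\|^2}{p+q}.
\end{aligned}
$$

So (3.9) holds with $\epsilon=0$ and $k'=k$. This proves (3.8).

For (3.7), enlarge the type so that $a+b=4$. Then $q=-p$ and $|p|<1$. Put $\omega=2\sigma$.

Suppose $p\ge0$. Add (3.2) for $G_1$ to $1+\omega$ times (3.2) for $G_2$, and use

$$\|\hat u-\hat v\|^2\le(1+\omega)\|\hat v-\hat w\|^2+(1+1/\omega)\|\hat u-\hat w\|^2.$$

With $e=\|\hat w\|-\|\hat v\|$ we obtain

$$
\begin{aligned}
\|\hat u\|^2-\|\hat w\|^2-(1+1/\omega)\|\hat u-\hat w\|^2&\le\omega(\|\hat w\|^2-\|\hat v\|^2)-\tfrac b2e^2\\
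&\le2\omega\|\hat w\|e-\tfrac b2e^2\le\frac{2\omega^2}b\|\hat w\|^2 .
\end{aligned}
$$

If $p<0$, put the weight $1+\omega$ on the inequality for $G_1$ instead, and take $e=\|\hat v\|-\|\hat u\|$. The same calculation bounds the left side by $2\omega^2\|\hat v\|^2/a\le18\omega^2\|\hat w\|^2/a$.

In both cases (3.9) holds with $\epsilon=72\sigma^2/\min\{a,b\}$ and $k'=1+1/(2\sigma)$. This gives (3.7). □

**Lemma 3.10.** *Under (1)–(5), let $x^*\in\Omega$ and $u_n=\mathcal Gw_n$. There are $c_2>0$ and $0\le\epsilon_n=o(\alpha_n)$ such that, for large $n$,*

$$\|z_n-x^*\|^2+\|w_n-z_n\|^2\le\|w_n-x^*\|^2\le(1+\epsilon_n)\|x_n-x^*\|^2-c_2\|x_n-u_n\|^2 .$$

*Proof.* The first inequality is Lemma 2.5. The second follows from (3.8) under (S1), and from (3.7) under (S2). □

**Theorem 3.11.** *Under (1)–(5), both variants of Algorithm 3.8 converge strongly to the unique $x^*\in\Omega$ satisfying $\langle(\mu F-f)x^*,y-x^*\rangle\ge0$ for all $y\in\Omega$.*

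*Proof.* The set $\Omega$ is closed and convex by Proposition 3.4 and Section 2. The mapping $P_\Omega(I-\mu F+f)$ is a contraction, and $x^*$ is its fixed point. Put $\Gamma_n=\|x_n-x^*\|^2$ and $e=(f-\mu F)x^*$. All estimates below are for large $n$.

**Aspect 1: boundedness.** By Lemma 3.10, the points $\xi_n,\zeta_n,z_n$ lie within $(1+\epsilon_n)\sqrt{\Gamma_n}$ of $x^*$. Lemma 2.4(ii) gives

$$
\begin{aligned}
\|g_n-x^*-\alpha_ne\|&\le[\alpha_n\delta+(1-\alpha_n\tau)(1+\theta_n)](1+\epsilon_n)\sqrt{\Gamma_n}\\
&=[1-(\tau-\delta)\alpha_n+o(\alpha_n)]\sqrt{\Gamma_n}.
\end{aligned}\tag{3.10}
$$

Hence $\sqrt{\Gamma_{n+1}}\le(1-c_3\alpha_n)\sqrt{\Gamma_n}+\alpha_n\|e\|$ for some $c_3>0$. Thus $\{x_n\}$ is bounded, and so are the associated sequences.

**Aspect 2: two recursions.** Put

$$\gamma_n=(\tau-\delta)(1-\beta_n)\alpha_n,\qquad\Delta_n=\frac{2\langle e,g_n-x^*\rangle}{\tau-\delta}.$$

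Combine (3.10) with $\|g_n-x^*\|^2\le\|g_n-x^*-\alpha_ne\|^2+2\alpha_n\langle e,g_n-x^*\rangle$ and the convexity of the squared norm. This gives

$$\Gamma_{n+1}\le(1-\gamma_n)\Gamma_n+\gamma_n\Delta_n.\tag{3.11}$$

Since $S^nz_n\in C$ and $g_n-S^nz_n=O(\alpha_n)$, we also have $x_{n+1}=\beta_n\xi_n+(1-\beta_n)S^nz_n+O(\alpha_n)$. Expanding the square and using Lemma 3.10, we find $c_4>0$ with

$$\Gamma_{n+1}\le\Gamma_n-c_4E_n+O(\alpha_n),\tag{3.12}$$

where $E_n=\|x_n-u_n\|^2+\|w_n-z_n\|^2+\|\xi_n-S^nz_n\|^2$.

**Aspect 3: two iterations at a time.** Define $\bar\gamma_n$ by $1-\bar\gamma_n=(1-\gamma_n)(1-\gamma_{n+1})$. Then $\sum_m\bar\gamma_{2m}=\infty$, and (3.11) yields

$$\Gamma_{n+2}\le(1-\bar\gamma_n)\Gamma_n+\bar\gamma_n\max\{\Delta_n,\Delta_{n+1}\}.$$

Let $n$ run through a sequence of even integers along which $\liminf(\Gamma_{n+2}-\Gamma_n)\ge0$. By (3.12), $E_n+E_{n+1}\to0$. Recall that $w_j-x_j=(1-\sigma_j)(u_j-x_j)$. For $j=n$ and $j=n+1$, it follows that each of $u_j,w_j,z_j,S^jz_j,g_j,x_{j+1}$ differs from $x_n$ by $o(1)$.

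The powers of $S$ are uniformly Lipschitz, so $x_n-S^nx_n\to0$ and $x_n-S^{n+1}x_n\to0$. As in Schu's argument [25],

$$\|x_n-Sx_n\|\le\|x_n-S^{n+1}x_n\|+(1+\theta_1)\|S^nx_n-x_n\|\to0 .$$

By Lemma 2.4(i), Lemma 2.5 and Proposition 3.4, every weak cluster point of this subsequence lies in $\Omega$. The definition of $x^*$ gives $\limsup\max\{\Delta_n,\Delta_{n+1}\}\le0$ along it.

Lemma 2.3 now yields $\Gamma_{2m}\to0$, and (3.12) yields $\Gamma_{2m+1}\to0$. □

**Remark 3.12.** These results compare with earlier work as follows.

(i) Theorems 3.6 and 3.9 of [1] require $a,b<2$. They also assume $S^nx_n-S^{n+1}x_n\to0$ for the generated sequence. Theorem 3.11 covers $a+b\le4$ and does not need that assumption.

(ii) Within the open triangle, the conically averaged region obtained from [8, 9] is $k<1$. Example 4.2 shows that for $k>1$ all fixed relaxations of $\mathcal G$ can diverge, although Algorithm 3.8 converges.

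(iii) For $(a,b)=(\frac72,1)$ the available Lipschitz bound for $\mathcal G$ is $\frac52$, so [10, 12] give the relative residual $\frac35$. Here $\Lambda=\frac{25}{24}$, and Theorem 3.6 gives $\frac1{25}+\varepsilon$. More generally, for fixed $b<2$, the quantity $\psi(a,b)$ has exact order $(a+b-4)^2$ as $a\downarrow4-b$.

## 4. Examples

Take $H=C=\mathbf C$, regarded as a real plane. Choose $\phi_1$ with $m=m_a(1-\cos\phi_1)>0$, and put

$$R_1=1-\tfrac a2+\tfrac a2e^{i\phi_1},\qquad\kappa=\frac{p\sin\phi_1}m,\qquad\Theta_1(x,y)=\frac1{\mu_1}\langle i\kappa x,y-x\rangle .$$

Then $R_1=me^{i\phi_1}(1+i\kappa)$ and $T^{\Theta_1}_{\mu_1}=(1+i\kappa)^{-1}$, so $G_1=me^{i\phi_1}$. Define the second equation in the same way, with an angle $\phi_2$. We obtain a system of type $(a,b)$ for which $\mathcal G$ is multiplication by

$$z=m_a(1-\cos\phi_1)\,m_b(1-\cos\phi_2)\,e^{i(\phi_1+\phi_2)} .$$

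**Example 4.1** (the range in Theorem 3.3 is exact). Let $0<\sigma\le1-1/\Lambda$. Choose $s\in(0,s_*]$ with $m_a(s)m_b(s)=1/(1-\sigma)$, and take $\phi_1=-\phi_2=\arccos(1-s)$. Then (1.2) becomes $w=\sigma x+w$. It has no solution for $x\ne0$.

In the next two examples $a+b\le4$. We use variant II with $A=f=0$, $S=F=I$, $\mu=1$ and $\beta_n=\frac12$. It reads $x_{n+1}=(1-\alpha_n/2)W_{\sigma_n}x_n$. Here $W_\sigma=\sigma/(1-(1-\sigma)z)$, and

$$|W_\sigma|^{-2}=1-\frac{1-\sigma}\sigma\Big(|z|^2-1-\frac{|z-1|^2}\sigma\Big).\tag{4.1}$$

**Example 4.2** (the constant in (S1)). Let $a+b<4$, and take $\phi_1=q\varepsilon/(p+q)$ and $\phi_2=p\varepsilon/(p+q)$. As $\varepsilon\to0$,

$$|z|^2-1=k\varepsilon^2+O(\varepsilon^4),\qquad|z-1|^2=\varepsilon^2+O(\varepsilon^4).$$

If $\sigma_n\equiv\sigma$ and $k\sigma>1$, then (4.1) gives $|W_\sigma|>1$ for small $\varepsilon\ne0$. Hence $|x_n|\to\infty$ whenever $x_1\ne0$, although $\Omega=\{0\}$.

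Moreover, $2\operatorname{Re}(z-1)=(k-1)\varepsilon^2+O(\varepsilon^4)$. So if $k>1$ and $\varepsilon$ is small, the iterates of $(1-\gamma)I+\gamma\mathcal G$ diverge from every nonzero point, for every $\gamma>0$.

**Example 4.3** (the order in (S2)). Let $a+b=4$ and $a\ne b$. The planar mappings commute, so we may suppose $0<p=-q<1$. Take $\phi_1=\varepsilon+\varepsilon^3$ and $\phi_2=-\varepsilon$. Then

$$|z|=1+p(1-p/4)\varepsilon^4+O(\varepsilon^6),\qquad\arg z=\varepsilon^3 .$$

For small $\varepsilon>0$ it follows that $|z|^2-1\ge p\varepsilon^4$ and $|z-1|^2\le2\varepsilon^6$. By (4.1),

$$|W_\sigma|\ge\exp\Big(\frac{p\varepsilon^4}{8\sigma}\Big)\qquad\text{whenever }\ \frac{4\varepsilon^2}p\le\sigma\le\frac12 .$$

Let $\alpha_n=n^{-r}$ and $\sigma_n=\frac12n^{-r'}$, where $0<r'<r\le1$. For each large integer $J$, take the planar system with $\varepsilon^2=p\sigma_J/4$. The first $J$ iterations multiply $|x_1|$ by at least

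$$\exp\Big(\frac{p^3}{128}\,\sigma_J^2\sum_{n\le J}\frac1{\sigma_n}-\sum_{n\le J}\alpha_n\Big).$$

The first term in the exponent has order $J^{1-r'}$, and the second is $o(J^{1-r'})$. So this factor tends to infinity with $J$.

The coefficients $\kappa$ of these systems are bounded. Their Hilbert direct sum is therefore a linear system of type $(a,b)$, with $\Omega=\{0\}$. By the uniform boundedness principle, some $x_1$ generates an unbounded sequence. For $r'>r$, in contrast, Theorem 3.11 gives convergence.

## 5. Conclusions

The number $1-1/\Lambda(a,b)$ is the exact threshold for the weight in the implicit step (1.2). Up to an absolute factor, it is also the worst-case relative minimal displacement of the system on bounded sets, and the limit of its efficient deterministic approximation. It vanishes precisely on the triangle $a+b\le4$, where the implicit rules of [1] converge under conditions (1)–(5).

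We have not determined the best constant in Theorem 3.6. The sharpness of (S1) and (S2) is shown only for variant II, and for (S2) only on the scale of powers. The borderline cases $k\bar\sigma=1$ and $\sigma_n\asymp\alpha_n$ are not decided here.

## References

1. L. C. Ceng, L. J. Zhu, T. C. Yin, Modified subgradient extragradient algorithms for systems of generalized equilibria with constraints, *AIMS Math.*, **8** (2023), 2961–2994.
2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
3. P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), 117–136.
4. L. C. Ceng, J. C. Yao, A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem, *Nonlinear Anal.*, **72** (2010), 1922–1937.
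5. L. C. Ceng, C. Y. Wang, J. C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.*, **67** (2008), 375–390.
6. G. Cai, Y. Shehu, O. S. Iyiola, Strong convergence results for variational inequalities and fixed point problems using modified viscosity implicit rules, *Numer. Algor.*, **77** (2018), 535–558.
7. S. Reich, D. V. Thong, Q. L. Dong, X. H. Li, V. T. Dung, New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings, *Numer. Algor.*, **87** (2021), 527–549.
8. S. Bartz, M. N. Dao, H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, *J. Global Optim.*, **82** (2022), 351–373.
9. P. Giselsson, W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, *Fixed Point Theory Algorithms Sci. Eng.*, **2021** (2021), 25.
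10. K. Goebel, On the minimal displacement of points under Lipschitzian mappings, *Pacific J. Math.*, **45** (1973), 151–163.
11. J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698.
12. M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996.
13. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, **5** (1989), 379–416.
14. A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, *Proc. FOCS*, 2016; arXiv:1606.04550.
15. I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884, version of November 2026.
16. E. K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, *Math. Program.*, **194** (2022), 569–619.
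17. H. H. Bauschke, P. L. Combettes, S. Reich, The asymptotic behavior of the composition of two resolvents, *Nonlinear Anal.*, **60** (2005), 283–301.
18. P. L. Combettes, T. Pennanen, Proximal methods for cohypomonotone operators, *SIAM J. Control Optim.*, **43** (2004), 731–742.
19. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
20. P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.*, **93** (1985), 633–639.
21. J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geom.*, **8** (1973), 135–152.
22. E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geom. Funct. Anal.*, **19** (2009), 1101–1118.
23. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.
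24. K. Goebel, W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, *Proc. Amer. Math. Soc.*, **35** (1972), 171–174.
25. J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, *Bull. Austral. Math. Soc.*, **43** (1991), 153–159.
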